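# Gradient Descent with Projection Is Minimax Optimal for Spherical Polynomials Exactly up to Degree Proportional to the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Descent with Projection (GDP), introduced by Yang and Li (2026), trains a wide two-layer ReLU network on a degree-$k$ polynomial on the unit sphere in $\mathbb R^d$. It projects the residual onto the top $r_k$ eigenvectors of the empirical Neural Tangent Kernel (NTK), where $r_k$ is the dimension of the polynomial space. We ask what it costs to use these eigenvectors in place of the polynomials, and answer for all degrees.

Once $n$ exceeds $(1+k/d)r_k$ by logarithmic factors, the worst-case risk over targets of unit $L^2$-norm is of order $(1+k/d)\,r_k/n$, with absolute constants. GDP therefore attains the minimax rate $r_k/n$ if and only if $k=O(d)$. In fixed dimension it needs $n\gg k^d$ samples to learn $\Theta(k^{d-1})$ coefficients, and we compute its limiting risk exactly. The limit has a phase transition at $n\sim 2\pi^2k^d/(d^2(d-2)!)$. At that point GDP loses one sixth of the energy of a top-degree harmonic, and far below it GDP loses one half. Finally, enlarging the projection rank by a factor of at most $\mathrm e$ restores the minimax rate for all $k$ and $d$, from a nearly minimal number of samples.

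## 1 Introduction

A wide network trained by gradient descent (GD) follows kernel regression with its NTK (Jacot et al., 2018). For uniform data on the sphere, the eigenfunctions of this kernel are the spherical harmonics, so polynomials are a standard test of what such networks learn (Bietti and Mairal, 2019; Ghorbani et al., 2021). Yang and Li (2026) confine training to the leading eigenspace of the empirical NTK. For fixed degree $k$ and $n\gtrsim d^{2k}$, they prove that the resulting algorithm, GDP, has risk $O(d^k/n)$. Yang (2025) obtains the same rate for fixed degree with a different architecture.

The empirical eigenspace is not the space of polynomials, so the projection discards part of the signal even without noise. Yang and Li bound this loss from above. Its true size, and the range of degrees for which it is harmless, have to our knowledge not been determined.

We show that the projection acts like extra label noise of variance $\Theta(k/d)$ per unit of top-degree energy (Theorem 3.1 and Corollary 3.2). In fixed dimension we follow the loss into the range where it is of constant order and perturbation theory fails (Theorem 3.3). There GDP is inconsistent although plain GD is consistent. A slightly larger rank removes the problem (Theorem 3.4).

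**Relation to Principal Component Regression.** The limit of GDP is kernel principal component regression. Upper bounds for this estimator are given by Dicker et al. (2017) and Blanchard and Mücke (2018). Lu et al. (2026) study spectral algorithms when $n$ is polynomial in $d$, where only bounded degrees can be learned.

The leading term in Theorem 3.1 comes from the classical expansion of empirical spectral projectors (Dauxois et al., 1982). We control the remainder by relative perturbation, following Jirak and Wahl (2023) and Hucker and Wahl (2023). The new points there are the two-sided order and its uniformity in $k$ and $d$.

Exact risk formulas from random matrix theory are known for principal component regression in the proportional regime (Green and Romanov, 2025); see also Cheng (2026) on spectral filters. Theorem 3.3 needs a spectral law that resolves single eigenvalue clusters of relative spacing $d/k\to0$, for features whose normalized fourth moments are unbounded. We prove such a law here.

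Section 2 describes the setting and Section 3 states the results. Section 4 derives them from several key results, which are proved in the appendix.

**Notations.** Throughout, $d\ge3$ and $\mathbb S^{d-1}$ carries the uniform probability measure. For functions, $\|\cdot\|$ and $\|\cdot\|_p$ are the $L^2$- and $L^p$-norms. For operators, $\|\cdot\|$ is the operator norm. For $\mathbf y\in\mathbb R^n$, $\|\mathbf y\|_n^2=\mathbf y^\top\mathbf y/n$. The space $\mathcal Y_j$ of degree-$j$ spherical harmonics has dimension $N_j$, and $r_k=\sum_{j\le k}N_j$. The component of $f$ in $\mathcal Y_j$ is $f_j$. The upper half-plane is $\mathbb C_+$. Constants in $C,\lesssim,\asymp,O(\cdot)$ are absolute, except that they may depend on $d$ where $d$ is declared fixed.

## 2 Problem Setup

### 2.1 Two-Layer Neural Network

We observe $y_i=f^*(x_i)+\xi_i$ for $i\le n$. The features $\mathbf S=(x_i)$ are i.i.d. uniform on $\mathbb S^{d-1}$. The $\xi_i$ are i.i.d., independent of $\mathbf S$, with mean $0$ and variance $\sigma^2$. The network of Yang and Li is
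$$f(\mathcal W,x)=\frac1{\sqrt m}\sum_{a=1}^m\varsigma_a\max\{w_a^\top x,0\}+\frac1{\sqrt m}\sum_{a=1}^m\theta_a\mathbb 1\{w_a(0)^\top x\ge0\}.$$
The trained weights are $\mathcal W=(w_a,\theta_a)_a$. Neurons come in independent pairs that share $w_a(0)\sim\mathcal N(0,\kappa^2I_d)$ and have opposite signs $\varsigma_a=\pm1$. Also $\theta_a(0)=0$, so the initial output is zero.

### 2.2 Kernel and Target Functions

The NTK is $K(x,x')=(1+x^\top x')(\pi-\arccos x^\top x')/(2\pi)$, and $K(x,x)=1$. Its integral operator has eigenvalue $\mu_j>0$ on $\mathcal Y_j$. The matrix $\mathbf K_n=(K(x_i,x_j)/n)$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n$, all positive almost surely. Let $\mathbf P^{(r)}$ project onto its top $r$ eigenvectors, with ties broken by a rule depending only on $\mathbf K_n$. Let $\mathcal H_{\mathbf S,r}$ consist of the functions $\sum_ic_iK(x_i,\cdot)$ with $\mathbf P^{(r)}\mathbf c=\mathbf c$.

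The target class is
$$\mathcal P_k=\{f:\deg f\le k,\ \|f\|\le1\},\qquad k\ge1.$$
It contains the class of Yang and Li with RKHS radius one.

**Minimax Lower Bound.** For standard Gaussian noise and $n\ge r_k$, the minimax risk over $\mathcal P_k$ is $\gtrsim r_k/n$, by Assouad's lemma (Tsybakov, 2009, Section 2.7).

### 2.3 Training by Gradient Descent with Projection

Fix a projection degree $L\ge k$, put $r=r_L$, and assume $n>r$. Yang and Li take $L=k$. With learning rate $\alpha\in(0,1)$, GDP iterates
$$\mathcal W(t+1)=\mathcal W(t)-\frac\alpha n\sum_{i=1}^n\big[\mathbf P^{(r)}(f(\mathcal W(t),\mathbf S)-\mathbf y)\big]_i\,\nabla_{\mathcal W}f(\mathcal W(t),x_i).$$
As the width and then the number of steps grow, the network converges to
$$\hat f_L=\frac1n\sum_i[\mathbf K_n^{-1}\mathbf P^{(r)}\mathbf y]_i\,K(x_i,\cdot)\in\mathcal H_{\mathbf S,r}.$$
On the event $\Omega=\{\hat\lambda_r\ge\mu_L/2\}$, polynomial width and polynomially many steps bring the network within any inverse power of $n$ of $\hat f_L$ (Lemma C.1). In all our results $\Pr(\Omega^c)\le n^{-10}$. We therefore study
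$$\mathcal R_L(f^*)=\mathbb E\big[\|\hat f_L-f^*\|^2\,\mathbb 1_\Omega\big].$$

The estimator is linear in $\mathbf y$, so the risk is a noise term plus a rotation-invariant quadratic form in $f^*$. The spaces $\mathcal Y_\ell$ are irreducible and inequivalent under rotations. Schur's lemma gives
$$\mathcal R_L(f^*)=\mathcal V+\sum_{\ell\le L}b_\ell\|f^*_\ell\|^2.\tag{1}$$
We call $b_\ell$ the *projection loss* at degree $\ell$. In the same way,
$$\mathbb E\big[\operatorname{dist}_{L^2}(f^*,\mathcal H_{\mathbf S,r})^2\,\mathbb 1_\Omega\big]=\sum_{\ell\le L}\tilde b_\ell\|f^*_\ell\|^2.$$
Every infinite-width iterate lies in $\mathcal H_{\mathbf S,r}$. Thus $\tilde b_\ell$ is a lower bound on the loss for all learning rates and stopping rules.

## 3 Summary of Main Results

### 3.1 Sharp Risk for All Degrees and Dimensions

For $\ell\le L$ define
$$c_{\ell,L}=\sum_{j>L}N_j\frac{\mu_j^2}{(\mu_\ell-\mu_j)^2}.$$

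**Theorem 3.1.** If $n\ge Cr\log^2n$, then $\Pr(\Omega^c)\le n^{-10}$ and
$$\mathcal V=\frac{\sigma^2r}{n}\Big(1+O\big(\sqrt{r/n}\,\log n\big)\Big).$$
If $n\ge C(1+L/d)\,r\log^2n$, then for every $\ell\le L$,
$$\Big|\sqrt{b_\ell}-\sqrt{c_{\ell,L}/n}\Big|\lesssim\Big(1+\frac Ld\Big)\frac{r\log^3n}{n}.\tag{2}$$
The same bound holds for $\tilde b_\ell$.

**Corollary 3.2.** Let $\sigma=1$ and $L=k+s$ with $0\le s\le k/d$. If $n\ge C(s+1)(1+k/d)\,r_k\log^6n$, then
$$\sup_{f^*\in\mathcal P_k}\mathcal R_L(f^*)\asymp\Big(1+\frac{k}{d(s+1)}\Big)\frac{r_k}{n}.$$

With $s=0$, GDP attains the minimax rate exactly when $k=O(d)$. If $k=o(d)$ and $n\gg r_k\log^6n$, the proof also gives the constant: the risk is $(1+o(1))r_k/n$. For fixed $k$, this lowers the sample requirement of Yang and Li from $d^{2k}$ to $d^k$, up to logarithms.

### 3.2 Exact Risk and a Phase Transition in Fixed Dimension

For fixed $d$ and $L\to\infty$, put
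$$\beta=\frac{\pi^2L^2N_L}{d^2n}\sim\frac{2\pi^2}{d^2(d-2)!}\cdot\frac{L^d}{n}.$$
Let $y_\beta$ be the largest solution of $\pi y=\beta\tanh(\pi y)$. This is the Curie–Weiss equation, and $y_\beta>0$ exactly when $\beta>1$. For $a\in\{\frac12,\frac32,\dots\}$ define
$$\Phi_\beta(a)=\frac1\pi\arctan\frac{y_\beta}{a}+\frac\beta\pi\int_{y_\beta}^\infty\frac{a\,\operatorname{sech}^2(\pi y)}{a^2+y^2}\,dy.$$

**Theorem 3.3.** Fix $d\ge3$, $\sigma$ and $c\in(0,1)$. Let $L\to\infty$ with $n\ge L^{d-1+c}$. Then
$$\max_{\ell\le L}\big|b_\ell-\Phi_\beta(L-\ell+\tfrac12)\big|\to0,$$
and the same holds for $\tilde b_\ell$. In particular, for $L=k$,
$$\sup_{f^*\in\mathcal P_k}\mathcal R_k(f^*)=\Phi_\beta(\tfrac12)+o(1).$$
The limit equals $\beta/6$ for $\beta\le1$. It satisfies $\beta/6-\Phi_\beta(\frac12)\asymp(\beta-1)^{5/2}$ as $\beta\downarrow1$, and tends to $1/2$ as $\beta\to\infty$.

So the first-order formula of Theorem 3.1 remains exact up to $\beta=1$ and fails beyond it. That is the point where the limiting spectral gap at the cut closes. On $\mathbb S^2$ it occurs at $n\sim2\pi^2k^3/9$, although the target has only $(k+1)^2$ coefficients. Throughout $k^{d-1+c}\le n\ll k^d$, GDP loses half the energy of every degree-$k$ harmonic, while early-stopped GD has vanishing risk (Remark 4.6).

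### 3.3 Minimax Rate with an Enlarged Projection

**Theorem 3.4.** Let $L=k+\lfloor k/d\rfloor$. Then $r_L\le\mathrm e\,r_k$, and for $n\ge Cr_k\log^4n$,
$$\sup_{f^*\in\mathcal P_k}\mathcal R_L(f^*)\lesssim(\sigma^2+1)\frac{r_k}{n}.$$

By Corollary 3.2, a margin $L-k$ of smaller order than $k/d$ does not suffice when $k/d\to\infty$.

**Table 1.** Results for GDP at unit noise level, with logarithms in the sample size omitted. The first row is a high-probability bound on an RKHS ball. The others concern $\mathcal R_L$ on $\mathcal P_k$.

| Result | Range | $L$ | Sample size | Risk |
|---|---|---|---|---|
| Yang and Li (2026) | $k=\Theta(1)$ | $k$ | $d^{2k}$ | $O(r_k/n)$ |
| Corollary 3.2 | all $k,d$ | $k$ | $(1+k/d)r_k$ | $\Theta((1+k/d)r_k/n)$ |
| Theorem 3.3 | $d$ fixed, $k\to\infty$ | $k$ | $k^{d-1+c}$ | $\Phi_\beta(1/2)+o(1)$ |
| Theorem 3.4 | all $k,d$ | $k+\lfloor k/d\rfloor$ | $r_k$ | $\Theta(r_k/n)$ |

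## 4 Roadmap of Proofs

### 4.1 Basic Definitions

Divide the kernel by $\zeta=(\mu_L+\mu_{L+1})/2$. This changes neither $\mathbf P^{(r)}$ nor $\hat f_L$. From now on $\hat\lambda_i$ is rescaled accordingly, and
$$\lambda_j=\mu_j/\zeta,\qquad g=\lambda_L-1=1-\lambda_{L+1},\qquad\gamma=1+L/d,\qquad t_j=L+\tfrac12-j.$$
Let $\mathcal H$ be the RKHS of the rescaled kernel, with representers $K_x$. Its inner product $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex functions. With $\Pi_j$ the projection onto $\mathcal Y_j$, set
$$\Sigma=\sum_j\lambda_j\Pi_j,\quad\hat\Sigma=\frac1n\sum_iK_{x_i}\otimes K_{x_i},\quad D=\hat\Sigma-\Sigma,$$
$$A=\Sigma+I,\quad\hat A=\hat\Sigma+I,\quad W_\eta=|\Sigma-I|+\eta I.$$
Then $\|h\|^2=\langle h,\Sigma h\rangle$. The orthogonal projection $\hat\Pi$ of $\mathcal H$ onto $\mathcal H_{\mathbf S,r}$ is the top-$r$ spectral projection of $\hat\Sigma$, and
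$$\hat f_L=\hat\Pi f^*+\hat\Sigma^{-1}\hat\Pi\,\frac1n\sum_i\xi_iK_{x_i}.$$
Hence, for any $f\in\mathcal Y_\ell$ with $\|f\|=1$,
$$\mathcal V=\frac{\sigma^2}n\mathbb E\big[\operatorname{tr}(\Sigma\hat\Sigma^{-1}\hat\Pi)\mathbb 1_\Omega\big],\qquad b_\ell=\mathbb E\big[\|e\|^2\mathbb 1_\Omega\big],\qquad e=(I-\hat\Pi)f.$$
We keep this meaning of $f$ and $e$ below.

The vector $Df$ is the centered average of the $f(x_i)K_{x_i}$. So for any bounded function $\varphi$, the addition theorem gives
$$\|\varphi(\Sigma)K_x\|_{\mathcal H}^2=\operatorname{tr}\Sigma|\varphi(\Sigma)|^2,\qquad\mathbb E\|\varphi(\Sigma)Df\|_{\mathcal H}^2\le\frac1n\operatorname{tr}\Sigma|\varphi(\Sigma)|^2.\tag{3}$$

### 4.2 Spectrum of the NTK and Concentration

**Lemma 4.1.**

(a) We have $\mu_0>\mu_1$, and $1+\frac d{2j}\le\frac{\mu_j}{\mu_{j+1}}\le1+\frac{4d}j$ for $j\ge1$. For fixed $d$ the ratio is $1+d/j+O(j^{-2})$.

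(b) For $0\le s\le k/d$, we have $r_{k+s}\le\mathrm e\,r_k$ and $c_{k,k+s}\asymp\frac{k}{d(s+1)}r_k$.

(c) We have $g\ge1/(4\gamma)$ and $|\lambda_j-1|\gtrsim\min\{1,|t_j|/\gamma\}$. Moreover,
$$\operatorname{tr}\Sigma W_0^{-1}\lesssim r\log r,\qquad\operatorname{tr}\Sigma^2A^{-2}\lesssim r,\qquad\operatorname{tr}\Sigma\le r^{11}.$$

**Lemma 4.2.** Fix $p>0$. Let $n\ge r\log^2n$ and $0\le\eta\le n^2$. With probability at least $1-n^{-p}$,
$$\delta_\eta:=\|W_\eta^{-1/2}DW_\eta^{-1/2}\|\le C_p\log n\sqrt{\Big(1+\frac1{g+\eta}\Big)\frac rn}.$$

Since $W_1\preceq2A$, the quantity $\delta=\|A^{-1/2}DA^{-1/2}\|$ is at most $2\delta_1\lesssim\sqrt{r/n}\log n$. Every random variable whose mean we take is bounded by a fixed power of $n$, because $\|K_x\|^2_{\mathcal H}\le r^{11}$. We therefore choose $p$ large and discard events of probability $n^{-p}$ without further mention.

**Lemma 4.3.** If $\delta\le1/30$, then $\Omega$ holds, $\hat\lambda_{r+1}\le\lambda_{L+1}+2\delta$, and $\operatorname{tr}(\Sigma\hat\Sigma^{-1}\hat\Pi)=r(1+O(\delta))$. Moreover,
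$$0\le\|e\|-\operatorname{dist}_{L^2}(f,\mathcal H_{\mathbf S,r})\lesssim\delta\,\|A^{1/2}e\|_{\mathcal H}.\tag{4}$$

### 4.3 Key Results in Fixed Dimension

Here $d$ is fixed, $L\to\infty$, and $L^{d-1+c}\le n\le L^{d+1}$. We write $X\prec Y$ for $X\le Y\log^CL$. Put $\varepsilon=(1+\beta)d/L$, so that
$$r\asymp LN_L\asymp L^{d-1},\qquad r/n\asymp\beta/L\lesssim\varepsilon,\qquad1/L\le\varepsilon\lesssim L^{-c}.$$
Define
$$G(z)=(\hat\Sigma-z)^{-1},\qquad M(\omega)=\frac1n\operatorname{tr}\Sigma(\Sigma-\omega)^{-1},\qquad x_0=1-M(1).$$
With $\eta=\operatorname{Im}z$, let
$$\mathcal D=\{z:\ \varepsilon/\log L\le\eta\le L^{d+1},\ |\operatorname{Re}z-1|\le\eta\log L\}.$$

**Theorem 4.4 (local law).** We have $nM(1)=O(r)$. There is a holomorphic function $\omega(z)$ on $\mathbb C_+$ with $\operatorname{Im}\omega\ge\eta$ such that, with $q=1-z/\omega$, the following hold uniformly on $\mathcal D$.

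(a) We have $|q|\prec r/n$. For all $\ell$ and all $\phi\in\mathcal Y_\ell$ with $\|\phi\|_{\mathcal H}=1$,
$$\mathbb E\langle\phi,G\phi\rangle=\frac{1+o(1)}{\lambda_\ell-\omega}.$$

(b) If $\eta\le\sqrt\varepsilon$, write $z=x_0+\frac dLv$ and $\omega=1+\frac dLu$. Then
$$nq=nM(1)+\frac{\pi LN_L}d\tan\pi u+o(r),\qquad v=u-\frac\beta\pi\tan\pi u+o(\beta).\tag{5}$$

After passing to a subsequence, one of two regimes holds.

**(I) $\beta\to\beta_*<\infty$.** For $v$ in a compact subset of $\mathbb C_+$ we have $\operatorname{Im}u\ge\operatorname{Im}v$, so $\tan\pi u$ and $u$ are bounded. Any limit point of $u$ is a fixed point of the self-map $u\mapsto v+\frac{\beta_*}\pi\tan\pi u$ of $\mathbb C_+$. By the Schwarz lemma there is only one, so $u\to u_*(v)$. Uniqueness gives $u_*(v+1)=u_*(v)+1$. It also gives $u_*(it)=iy$, where $y>y_{\beta_*}$ solves $t=y-\frac{\beta_*}\pi\tanh\pi y$.

**(II) $\beta\to\infty$.** For $v/\beta$ in a compact subset of $\mathbb C_+$, we have $\tan\pi u\to i$ and $u=v+i\beta/\pi+o(\beta)$.

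GDP cuts the spectrum at a rank, so we must also locate that rank.

**Theorem 4.5 (position of the cut).** Let $\mathcal N(x)=\#\{i:\hat\lambda_i>x\}$. In both regimes, $\mathbb E|\mathcal N(x_0)-r|=o(r\varepsilon)$. In regime (II), both $\hat\lambda_r$ and $\hat\lambda_{r+1}$ equal $x_0+o_P(\varepsilon)$.

### 4.4 Proofs of the Main Results

**Proof of Theorem 3.1.** The claims on $\Omega$ and $\mathcal V$ follow from Lemmas 4.2 and 4.3. Under the second condition on $n$ we may assume that $\delta_0\lesssim\sqrt{\gamma r/n}\log n$ and $\delta_0\le1/2$. Then $\Sigma-I+\tau D$ is invertible for all $\tau\in[0,1]$, so $\hat\Sigma$ has exactly $r$ eigenvalues above $1$. With $R_t=(\Sigma-1-it)^{-1}$ and $G_t=(\hat\Sigma-1-it)^{-1}$, the integral formula for the sign function gives
$$e=\frac1{2\pi}\int_{\mathbb R}(R_t-G_t)f\,dt,\qquad R_t-G_t=G_tDR_t=R_tDR_t-G_tDR_tDR_t.$$

The term $R_tDR_t$ contributes
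$$e_1=-\sum_{j>L}\frac{\Pi_jDf}{\lambda_\ell-\lambda_j}.$$
Here $\Pi_jDf$ is the average of the independent centered functions $f(x_i)\Pi_jK_{x_i}$, and $\|\Pi_jK_x\|^2=N_j\lambda_j^2$. Hence $\mathbb E\|e_1\|^2=c_{\ell,L}/n$.

For the remainder, $|R_t|\preceq W_0^{-1}$ implies
$$\||R_t|^{1/2}D|R_t|^{1/2}\|\le\delta_0,\qquad\||R_t|^{-1/2}G_t|R_t|^{-1/2}\|\le2,\qquad\|A|R_t|\|\le1+2/g\lesssim\gamma.$$
Since $R_tf=f/(\lambda_\ell-1-it)$, we obtain
$$\|e-e_1\|\lesssim\delta_0\sqrt\gamma\,J,\qquad\|A^{1/2}e\|_{\mathcal H}\lesssim\sqrt\gamma\,J,\qquad J=\int_{\mathbb R}\frac{\||R_t|^{1/2}Df\|_{\mathcal H}}{|g+it|}\,dt.$$
By (3), Lemma 4.1(c), Minkowski's inequality and $g\ge1/(4r)$,
$$(\mathbb EJ^2)^{1/2}\lesssim\frac1{\sqrt n}\int_{\mathbb R}\frac{\min\{r\log r,\ r^{11}/|t|\}^{1/2}}{|g+it|}\,dt\lesssim\sqrt{\frac rn}\log^{3/2}r.$$
This proves (2) for $b_\ell$, and (4) transfers it to $\tilde b_\ell$. ∎

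**Proof of Corollary 3.2.** By (1) the supremum is $\mathcal V+\max_{\ell\le k}b_\ell$, and $c_{\ell,L}$ increases with $\ell$. Apply Theorem 3.1 and Lemma 4.1(b). For large $C$, the square of the error in (2) is a small multiple of $\gamma r_k/((s+1)n)$, and hence of the claimed order. ∎

**Proof of Theorem 3.3.** Since $y_\beta\le\beta/\pi$, we have $\Phi_\beta(a)\le2\beta/(\pi^2a)$. If $n>L^{d+1}$, then $b_\ell$, $\tilde b_\ell$ and $\Phi_\beta$ all tend to zero uniformly, by Theorem 3.1. So we work in the setting of Section 4.3. It suffices to treat a sequence $\ell=\ell(L)$, in one of the two regimes, along which $t_\ell/(1+\beta)$ converges in $[0,\infty]$.

Let $\phi=\sqrt{\lambda_\ell}f$, a unit vector of $\mathcal H$. Let $\nu$ be the expected spectral measure of $\hat\Sigma$ at $\phi$, and put $p_\ell=\mathbb E\langle\phi,(I-\hat\Pi)\phi\rangle$. Lemma 4.3 gives $\hat\lambda_{r+1}\le2$, so $\langle e,Ae\rangle\le2\langle e,\hat Ae\rangle\le6$. As $\delta\to0$, both $b_\ell$ and $\tilde b_\ell$ equal
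$$\lambda_\ell^{-1}\,\mathbb E\langle\phi,\hat\Sigma(I-\hat\Pi)\phi\rangle+o(1).\tag{6}$$

The operators $\hat\Pi$ and $\mathbb 1\{\hat\Sigma>x_0\}$ differ, up to sign, by a projection of rank $|\mathcal N(x_0)-r|$. By rotation invariance its mean is a scalar on $\mathcal Y_\ell$. So in regime (I), for $\ell\ge L/2$,
$$\big|p_\ell-\nu((-\infty,x_0])\big|\le\mathbb E|\mathcal N(x_0)-r|/N_\ell=o(1).\tag{7}$$

*Case 1: $t_\ell/(1+\beta)\to\infty$.* Then $\Phi_\beta(t_\ell)\to0$. Take $\eta=\lambda_\ell-1\gg\varepsilon$ and $z=\lambda_\ell+i\eta\in\mathcal D$. We have $|\omega-z|=|\omega q|=o(\eta)$. This follows from Theorem 4.4(a) if $\eta>\sqrt\varepsilon$, and otherwise from (5), where $\operatorname{Im}u\to\infty$. Hence
$$\int\frac{\eta^2\,\nu(d\lambda)}{(\lambda-\lambda_\ell)^2+\eta^2}\to1,\qquad\text{so}\qquad\nu((-\infty,1+\eta/2])\to0.$$
In regime (I) with $\ell\ge L/2$, (7) gives $p_\ell\to0$. In the other cases $\hat\lambda_{r+1}\le1+\eta/2$ with probability tending to one, by Lemma 4.3 if $\ell<L/2$ and by Theorem 4.5 in regime (II). Again $p_\ell\to0$. So (6) tends to zero.

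*Case 2: regime (I), with $t_\ell=a$ fixed.* Push $\nu$ forward by $\lambda\mapsto\frac Ld(\lambda-x_0)$. By Theorem 4.4 the Stieltjes transform of the image tends to $1/(a-u_*(v))$. Since $u_*(it)\sim it$ as $t\to\infty$, the image converges weakly to a probability measure $\nu_a$. The transform is bounded on the imaginary axis, so $\nu_a$ has no atom at $0$. Using $\int_0^\infty\frac{x\,dt}{x^2+t^2}=\frac\pi2\operatorname{sgn}x$ and substituting $t=y-\frac{\beta_*}\pi\tanh\pi y$, we get
$$\nu_a((-\infty,0])=\frac12-\frac1\pi\int_{y_{\beta_*}}^\infty\frac{a\,(1-\beta_*\operatorname{sech}^2\pi y)}{a^2+y^2}\,dy=\Phi_{\beta_*}(a).$$
Since $\nu$ concentrates at $1$ and $\lambda_\ell\to1$, (6) equals $p_\ell+o(1)$. Now apply (7) and the continuity of $\Phi_\beta(a)$ in $\beta$.

*Case 3: regime (II), with $t_\ell/\beta\to a<\infty$.* Push $\nu$ forward by $\lambda\mapsto\frac{L}{d\beta}(\lambda-x_0)$. The transform at $v'\in\mathbb C_+$ tends to $1/(a-v'-i/\pi)$. This is the transform of the Cauchy law with center $a$ and scale $1/\pi$. By Theorem 4.5, $p_\ell\to\frac12-\frac1\pi\arctan(\pi a)$, and (6) has the same limit. So does $\Phi_\beta(t_\ell)$, because $y_\beta\sim\beta/\pi$.

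It remains to describe $\Phi$. Since $u_*(v+1)=u_*(v)+1$, the measure $\nu_{a+1}$ is $\nu_a$ shifted right by one. So $\Phi_\beta(a)$ is largest at $a=\frac12$, and (1) gives the worst-case risk. Summing residues in $\mathbb C_+$ gives
$$\int_0^\infty\frac{a\operatorname{sech}^2\pi y}{a^2+y^2}dy=\frac12\int_{\mathbb R}\frac{\operatorname{sech}^2\pi y}{a-iy}dy=\frac1\pi\sum_{j\ge0}\frac1{(a+j+\frac12)^2}.$$
For $a=\frac12$ this equals $\pi/6$. Integration by parts on $[0,y_\beta]$ then yields
$$\Phi_\beta(\tfrac12)=\frac\beta6-\frac1\pi\int_0^{y_\beta}\Big(\frac\beta\pi\tanh\pi y-y\Big)\frac{y\,dy}{(\frac14+y^2)^2}.$$
The integral vanishes for $\beta\le1$. As $\beta\downarrow1$ we have $y_\beta\asymp(\beta-1)^{1/2}$, and a Taylor expansion shows that the integral is of order $(\beta-1)^{5/2}$. The limit $1/2$ is Case 3 with $a=0$. ∎

**Proof of Theorem 3.4.** By Lemma 4.1(b) and Theorem 3.1, it suffices to show $b_\ell\lesssim r/n$ for $\ell\le k$. Since $L+1-k\ge k/d$ and $L\le4k/3$, Lemma 4.1(a) gives $\lambda_\ell/\lambda_{L+1}\ge1+k/(2L)\ge11/8$. With $\lambda_\ell\ge1$ and Lemma 4.3, it follows that $\lambda_\ell-\hat\lambda_{r+1}\ge1/5$.

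From $(\hat\Sigma-\lambda_\ell)f=Df$ we get $e=\Psi h$, where
$$h=\hat A^{-1}Df,\qquad\Psi=\hat A(\hat\Sigma-\lambda_\ell)^{-1}(I-\hat\Pi).$$
The inverse in $\Psi$ is taken on the range of $I-\hat\Pi$. The operator $\Psi$ commutes with $\hat\Sigma$ and has norm at most $15$. Using $-\delta A\preceq D\preceq\delta A$ twice,
$$\|e\|^2\lesssim\langle h,(\hat\Sigma+\delta\hat A)h\rangle\lesssim\langle h,(\Sigma+\delta A)h\rangle.$$
For $h_0=A^{-1}Df$ we have $\|A^{1/2}(h-h_0)\|_{\mathcal H}\le2\delta\|A^{1/2}h_0\|_{\mathcal H}$, so $h$ may be replaced by $h_0$. The condition on $n$ gives $\delta\le1/\log n$. By (3) and Lemma 4.1(c),
$$b_\ell\lesssim\frac1n\Big(\operatorname{tr}\Sigma^2A^{-2}+\frac{\operatorname{tr}\Sigma A^{-1}}{\log n}\Big)\lesssim\frac rn.\qquad∎$$

**Remark 4.6 (plain GD).** In the setting of Theorem 3.3 with $L=k$, put $\Lambda=\log n$ and run kernel GD without projection for $\lceil\Lambda/(\alpha\zeta)\rceil$ steps. As $\Lambda\delta\to0$, we have $\Sigma\preceq2(\hat\Sigma+\Lambda^{-1}I)$. Since $\|f^*\|_{\mathcal H}\le1$, the squared bias is at most $2\sup_{\lambda\ge0}(\lambda+\Lambda^{-1})\mathrm e^{-2\Lambda\lambda}\lesssim1/\Lambda$. The variance is $\lesssim\frac{\sigma^2}n\mathbb E\operatorname{tr}\min\{1,\Lambda\hat\Sigma\}\lesssim\sigma^2\Lambda r/n$. Both tend to zero.

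### 4.5 Proof Strategy

The relation $z\approx\omega(1-M(\omega))$ is the equation of Marchenko and Pastur (1967). We derive it by the leave-one-out method (Silverstein and Bai, 1995), and its use for eigenvector overlaps goes back to Ledoit and Péché (2011). Its limit (5) has the form of the subordination equation of Biane (1997), with a lattice as the initial spectrum. The Cauchy profile in regime (II) is the shape known from Wigner (1955) and Allez and Bouchaud (2014).

Two steps are specific to our setting. First, Sogge's $L^6$ estimate for spherical harmonics gives a power saving in the variance of the resolvent, where the pointwise bound gives none. Second, a log-determinant identity counts the eigenvalues above $x_0$ accurately enough to replace the rank cut by a threshold. In regime (I) the error is a vanishing fraction of one cluster, although $L+1$ clusters lie above the cut.

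## 5 Conclusion

At unit signal and noise levels, projecting onto exactly $r_k$ empirical eigenvectors multiplies the worst-case risk by $\Theta(1+k/d)$. In fixed dimension the loss follows an explicit curve with a phase transition at $n\asymp k^d$. Keeping $\lfloor k/d\rfloor$ further degrees restores the minimax rate. We have not optimized the logarithmic factors or the width, and Theorem 3.3 is proved only for fixed $d$.

## Appendix A Mathematical Tools

**Theorem A.1** (Tropp, 2015, Theorem 7.7.1; Minsker, 2017). Let $X_i$ be i.i.d. in a separable Hilbert space, with $\|X_i\|^2=\rho$ and $\mathbb EX_i\otimes X_i=\Gamma$. For $\epsilon\in(0,1)$ put $\tau=\log(2\rho/(\epsilon\|\Gamma\|))$. With probability at least $1-\epsilon$,
$$\Big\|\frac1n\sum_iX_i\otimes X_i-\Gamma\Big\|\lesssim\sqrt{\rho\|\Gamma\|\tau/n}+\rho\tau/n.$$

**Theorem A.2** (Efron–Stein; Boucheron et al., 2013, Theorem 3.1). If $X$ is a function of independent $x_1,\dots,x_n$ and $X_i$ does not depend on $x_i$, then $\operatorname{Var}X\le\sum_i\mathbb E|X-X_i|^2$.

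**Theorem A.3** (Sogge, 1986). For $d\ge3$ and $h\in\mathcal Y_j$, we have $\|h\|_6\le C_d(1+j)^{(d-1)/3-1/2}\|h\|$.

## Appendix B Eigenvalues of the NTK: Proof of Lemma 4.1

**(a)** Let $a_j$ be the eigenvalues of the kernel $(\pi-\arccos x^\top x')/(2\pi)$. The formulas of Bach (2017, Appendix D.2), recalled by Yang and Li (2026, Appendix C.4), give
$$a_0=\tfrac14,\qquad a_1=\tfrac14(\mathbb E|x^\top x'|)^2\in\Big[\frac1{2\pi d},\frac1{4d}\Big],\qquad a_{j+2}=\frac{j^2}{(j+d)^2}a_j\quad(j\ge0).$$
They also give $\mu_0=a_0+a_1$ and, for $j\ge1$,
$$\mu_j=a_j+\frac{j\,a_{j-1}+(j+d-2)\,a_{j+1}}{2j+d-2}.$$
Substituting, $\mu_1=a_1+\frac1{4d}<\mu_0$ and $\frac{\mu_1}{\mu_2}=\big(1+\frac1{4da_1}\big)\frac{(d+1)^2}{2d+1}$. For $j\ge2$,
$$\frac{\mu_j}{\mu_{j+1}}-1=\begin{cases}\dfrac{dj}{(j-1)^2},&j\text{ even},\\[2mm]\dfrac{d(j+d-1)}{j(j+d)+d},&j\text{ odd}.\end{cases}$$
This proves (a).

For the other parts we use, for $j\ge1$,
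$$1\le\frac{N_{j+1}}{N_j}=\frac{(2j+d)(j+d-2)}{(2j+d-2)(j+1)}\asymp1+\frac dj,\qquad\frac{r_j}{N_j}=\frac{(2j+d-1)(j+d-2)}{(2j+d-2)(d-1)}\asymp1+\frac jd.$$
Thus $N_{j+1}\mu_{j+1}\asymp N_j\mu_j$. Put $\vartheta_j=\frac{2j+d-2}{j+d-2}\in[1,2]$. For odd $j\ge3$,
$$\frac{N_{j+2}\mu_{j+2}}{N_j\mu_j}=\frac{j^2}{(j+1)(j+2)}\cdot\frac{\vartheta_{j+2}}{\vartheta_j}\cdot\frac{j+d-1}{j+d}\le\Big(\frac j{j+2}\Big)^{3/2}\frac{\vartheta_{j+2}}{\vartheta_j}.$$
Telescoping gives
$$N_{j'}\mu_{j'}\lesssim(j/j')^{3/2}N_j\mu_j\qquad(1\le j\le j').\tag{8}$$

**(b)** We have $r_{j+1}/r_j=\frac{(2j+d+1)(j+d-1)}{(2j+d-1)(j+1)}\le\mathrm e^{d/j}$, so $r_{k+s}\le\mathrm e\,r_k$.

Put $X_i=\mu_k/\mu_{k+i}$, so that $c_{k,k+s}=\sum_{i>s}N_{k+i}/(X_i-1)^2$. By (a), $X_i\ge B^{\min\{i,k\}}$ with $B=1+d/(4k)$. Since $X/(X-1)^2=(2\sinh\frac{\log X}2)^{-2}$ and $\sinh$ is convex on $[0,\infty)$, (8) gives
$$c_{k,k+s}\lesssim\frac{N_kB}{(B-1)^2}\sum_{i>s}\frac{(k/(k+i))^{3/2}}{\min\{i,k\}^2}\lesssim\frac{k\,r_k}{d(s+1)}.$$
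For the lower bound with $s=0$, the term $i=1$ is at least $N_{k+1}(k/4d)^2\asymp kr_k/d$. If $s\ge1$, then $k\ge d$ and $X_i-1\lesssim ds/k$ for $s<i\le2s$. These terms sum to $\gtrsim N_kk^2/(d^2s)\asymp kr_k/(ds)$.

**(c)** By (a), $g\ge d/(4L+d)\ge1/(4\gamma)$. For $1\le j\le2L$ we have $\log(\lambda_j/\lambda_{j+1})\gtrsim1/\gamma$. Hence $|\log\lambda_j|\gtrsim\min\{|t_j|,L\}/\gamma$. As $L/\gamma\ge3/4$, this gives the bound on $|\lambda_j-1|$, and therefore
$$\frac{\lambda_j}{|\lambda_j-1|}\lesssim\min\{1,\lambda_j\}\Big(1+\frac\gamma{|t_j|}\Big).\tag{9}$$
By (8), (9) and $\gamma N_L\asymp r$,
$$\operatorname{tr}\Sigma W_0^{-1}\lesssim r+LN_L+\gamma N_L\log(2L)\lesssim r\,(\min\{L,d\}+\log(2L)).$$
This is $O(r\log r)$, because $r\ge\binom{L+d-1}{L}\ge\max\{L+1,2^{\min\{L,d-1\}}\}$.

Next, with $B=1+d/(4L)$, (8) gives
$$\sum_{j>L}N_j\lambda_j^2\lesssim N_L\Big(\sum_{i=0}^{L-1}B^{-i}+LB^{1-L}\Big)\lesssim\gamma N_L.$$
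Hence $\operatorname{tr}\Sigma^2A^{-2}\lesssim r$. Finally,
$$\operatorname{tr}\Sigma\le\frac2{\mu_L}\le8d\prod_{j=1}^{L-1}\Big(1+\frac dj\Big)^4=8d\binom{L+d-1}{d}^4\le8d\,r^8\le r^{11}.\qquad∎$$

## Appendix C Detailed Proofs

### C.1 Proofs of Lemmas 4.2 and 4.3

For Lemma 4.2, apply Theorem A.1 to $X_i=W_\eta^{-1/2}K_{x_i}$. By (3) and Lemma 4.1(c), $\rho\lesssim r\log r$. Also $(1+\eta)^{-1}\le\|\Sigma W_\eta^{-1}\|\le1+(g+\eta)^{-1}$. ∎

For Lemma 4.3, we have $(1-\delta)A\preceq\hat A\preceq(1+\delta)A$, and the min–max principle gives both eigenvalue claims. On $\mathcal H_{\mathbf S,r}$ we have $\hat\Sigma\succeq I/2$. So every $h$ in this space satisfies
$$\langle h,Ah\rangle\le6\langle h,\hat\Sigma h\rangle,\qquad\big|\|h\|^2-\langle h,\hat\Sigma h\rangle\big|\le6\delta\langle h,\hat\Sigma h\rangle.$$
Applying this to the eigenvectors gives the trace. Now let $h$ be the $L^2$-projection of $e$ onto $\mathcal H_{\mathbf S,r}$, so that the distance in (4) is $\|e-h\|$. Since $\langle e,\hat\Sigma h\rangle=0$,
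$$\|h\|^2=-\langle e,Dh\rangle\lesssim\delta\|A^{1/2}e\|_{\mathcal H}\|h\|.$$
This proves (4). ∎

### C.2 Proof of Theorem 4.4

Fix $z\in\mathcal D$, and put $W=W_\eta$, $\bar\eta=\min\{\eta,1\}$ and
$$\Delta=\frac{r\,\varepsilon^{1/4}}{n\bar\eta}\prec\varepsilon^{1/4}.$$
Let $G_i$ be the resolvent with the $i$-th summand of $\hat\Sigma$ removed, and set $Q_i(x)=\frac1n\langle K_x,G_iK_x\rangle$. By rotation invariance, $\bar Q=\mathbb EQ_1(x)$ does not depend on $x$. Define
$$\omega=z(1+\bar Q),\qquad\text{so that}\qquad q=\bar Q/(1+\bar Q).$$
Since $\operatorname{Im}\frac z{\lambda-z}\ge0$ for $\lambda\ge0$, we have $\operatorname{Im}\omega\ge\eta$ and $|1+Q_i|^{-1}\le|z|/\eta$. The latter keeps all quantities polynomially bounded on discarded events.

**Step 1: an a priori bound.** Let $\eta'=\max\{\eta,\varepsilon\log^3L\}$, $z'=1+i\eta'$ and $G'=G(z')$. Lemma 4.2 gives $\delta_{\eta'}=o(1)$, so $\|W_{\eta'}^{1/2}G'W_{\eta'}^{1/2}\|\le2$. The resolvent identity gives
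$$G=G'+(z-z')\,G'\,[I+(z-z')G]\,G'.$$
Here $|z-z'|\prec\eta$, $\|G\|\le1/\eta$ and $\|W^{1/2}G'\|\le2/\sqrt\eta$. Therefore
$$\|W^{1/2}GW^{1/2}\|\prec1.\tag{10}$$
By (3), $\|W^{-1/2}K_x\|^2_{\mathcal H}\prec r$. Removing one or two samples thus changes $\delta_{\eta'}$ by $o(1)$, and (10) holds for those resolvents too. It follows that $|Q_i(x)|\prec r/n$, $|q|\prec r/n$ and $|\omega-1|\prec\eta$. In particular $\|W(\Sigma-\omega)^{-1}\|\prec1$.

**Step 2: concentration.** Suppose $\|W^{1/2}h\|_{\mathcal H}\le1$. Then $\|h\|^2\lesssim1/\bar\eta$. By Lemma 4.1(a), $\lambda_j\asymp(L/(1+j))^d$. Theorem A.3, Cauchy–Schwarz over the degrees, and (9) give
$$\|h\|_6^2\lesssim\sum_j(1+j)^{2(d-1)/3-1}\frac{\lambda_j}{|\lambda_j-1|}\prec r^{2/3},\qquad\|h\|_4^4\le\|h\|\,\|h\|_6^3\prec\frac r{\sqrt{\bar\eta}}.$$
Let $\|W^{-1/2}a\|_{\mathcal H}\le1$ and $\|W^{-1/2}b\|_{\mathcal H}\le1$. The Sherman–Morrison formula reads
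$$\langle a,(G-G_i)b\rangle=-\frac{(G_ia)(x_i)\,(G_ib)(x_i)}{n\,(1+Q_i(x_i))}.$$
By (10), the bounds on $h$ apply to $G_ia$ and $G_ib$ up to logarithms. Integrating over $x_i$ and using Theorem A.2,
$$\|W^{1/2}\,\mathbb E(G-G_1)\,W^{1/2}\|\prec\frac1{n\bar\eta},\qquad\operatorname{Var}\langle a,Gb\rangle\prec\frac r{n\sqrt{\bar\eta}}\prec\sqrt\varepsilon.\tag{11}$$
The variance bound also holds for $G_1$. Hence, for every $x$,
$$(\operatorname{Var}Q_1(x))^{1/2}\prec\varepsilon^{1/4}\,r/n.\tag{12}$$

**Step 3: the self-consistent equation.** Take $h$ and $b$ as in Step 2. From $I+zG=\hat\Sigma G$,
$$\langle h,(I+z\,\mathbb EG)b\rangle=\mathbb E\frac{h(x_1)\,(G_1b)(x_1)}{1+Q_1(x_1)}.$$
Replace $Q_1(x_1)$ by $\bar Q$. By (12) and Cauchy–Schwarz, first for fixed $x_1$ and then over $x_1$, the error is
$$\prec\varepsilon^{1/4}\frac rn\,\|h\|\,(\mathbb E\|G_1b\|^2)^{1/2}\prec\Delta.$$
The main term is $\langle h,\Sigma\,\mathbb EG_1b\rangle/(1+\bar Q)$. By (11), replacing $G_1$ by $G$ costs $\prec1/(n\bar\eta^2)$. This is $\prec\Delta$, since $1/(r\bar\eta)\prec1/L$ for $d\ge3$. Solving for $\mathbb EG$ gives
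$$\big\|W^{1/2}\big[\mathbb EG-(1+\bar Q)(\Sigma-\omega)^{-1}\big]W^{1/2}\big\|\prec\Delta.\tag{13}$$
As $|\lambda_\ell-\omega|\prec|\lambda_\ell-1|+\eta$, this proves (a).

Now use $n\bar Q=\operatorname{tr}\Sigma\,\mathbb EG_1$ and $\operatorname{tr}\hat\Sigma G=\sum_i\frac{Q_i(x_i)}{1+Q_i(x_i)}$. Together with (11)–(13) and $\operatorname{tr}\Sigma W^{-1}\prec r$, these give
$$n|q-M(\omega)|\prec r\Delta,\qquad|\mathbb E\operatorname{tr}\hat\Sigma G-nq|\prec r\Delta,\qquad\mathbb E|\operatorname{tr}\hat\Sigma G-nq|=o(r).\tag{14}$$
In the middle bound, the term linear in $Q_i-\bar Q$ has mean zero, so the error is of the order $n\operatorname{Var}Q_1$.

**Step 4: the lattice sum.** Put $\tilde t_j=\frac Ld(\lambda_j-1)$. For $|t_j|\le L/2$, Lemma 4.1(a) gives $\tilde t_j\asymp t_j$ and
$$\tilde t_j=t_j\big(1+O(|t_j|/L)\big),\qquad N_j\lambda_j=N_L\big(1+O(|t_j|/L)\big).$$
In $nM(1)=\frac Ld\sum_jN_j\lambda_j/\tilde t_j$, the leading terms for $t$ and $-t$ cancel, leaving $O(LN_L)$. The remaining indices contribute $O(\sum_jN_j\min\{1,\lambda_j\})=O(r)$. So $nM(1)=O(r)$.

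Let $\omega'=1+\frac dLu'$ satisfy $|u'|\prec\operatorname{Im}u'$ and $|\omega'-1|=o(1)$. Then $|x|+|u'|\prec|x-u'|$ for all real $x$, and
$$nM(\omega')-nM(1)=\frac Ld\sum_j\frac{N_j\lambda_j\,u'}{\tilde t_j(\tilde t_j-u')}.$$
For $|t_j|\le L/2$, replacing $(N_j\lambda_j,\tilde t_j)$ by $(N_L,t_j)$ costs $\prec N_L|u'|/|t_j|$. The other terms, in this sum and in the full lattice sum, total $O(N_L|u'|)$. Since $\sum_{t\in\mathbb Z+1/2}\frac{u'}{t(t-u')}=\pi\tan\pi u'$,
$$\Big|nM(\omega')-nM(1)-\frac{\pi LN_L}d\tan\pi u'\Big|\prec r\,|\omega'-1|.\tag{15}$$
For $\eta\le\sqrt\varepsilon$ this applies to $\omega'=\omega$. With (14) it gives the first identity in (5). The second follows from $z=\omega-q-(\omega-1)q$ and $(\omega-1)q=o(r/n)$. ∎

### C.3 Proof of Theorem 4.5

Let $\mathcal F(z)=\sum_i\log(1-\hat\lambda_i/z)$, with principal logarithms, and let $F=\mathbb E\mathcal F$. Then $\mathcal F'=-z^{-1}\operatorname{tr}\hat\Sigma G$. Fix $t\in(0,1)$ and take $z=x_0+i\eta$ with $\eta=t\varepsilon$. In both regimes,
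$$\operatorname{Re}\omega=1+o(\varepsilon),\quad\operatorname{Im}\omega=O(\varepsilon),\quad n\operatorname{Re}q=nM(1)+o(r),\quad n|q|\le Cr\tag{16}$$
for large $L$. The constant $C$ does not depend on $t$, because $|\tan\pi u|\le1+o(1)$.

**Step 1: from the count to $F$.** Let $\chi(x)=\arctan(\eta/x)-\frac{\eta x}{x^2+\eta^2}$, with $\chi(0)=-\pi/2$. Direct calculation gives
$$\pi\mathcal N(x_0)-\operatorname{Im}\mathcal F(z)+\eta\operatorname{Re}\mathcal F'(z)=\sum_i\big[\chi(\hat\lambda_i-x_0)-\chi(-x_0)\big].$$
We have $|\chi(x)|\lesssim\min\{1,(\eta/|x|)^3\}$ and $|\chi'(x)|\le2\eta^3/x^4$. Use the first bound for $\hat\lambda_i\ge1/2$ and the second otherwise. Since $\operatorname{Im}\operatorname{tr}\hat\Sigma G=\sum_i\hat\lambda_i\eta/|\hat\lambda_i-z|^2$, we get
$$|\pi\mathcal N(x_0)-\operatorname{Im}\mathcal F(z)|\lesssim\eta\,|\operatorname{tr}\hat\Sigma G|+\eta^3\operatorname{tr}\min\{1,\hat\Sigma\}.$$
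By concavity, the last trace has mean $O(r)$.

Removing the $i$-th sample changes $\mathcal F$ by $\log(1+Q_i(x_i))$, where interlacing shows that the branch is the principal one. Theorem A.2 gives $\operatorname{Var}\mathcal F\prec r^2/n\lesssim r\varepsilon$. This is $o((r\varepsilon)^2)$, as $r\varepsilon\gtrsim L$. With (14) and (16),
$$\mathbb E|\pi\mathcal N(x_0)-\operatorname{Im}F(z)|\le(Ct+o(1))\,r\varepsilon.\tag{17}$$

**Step 2: evaluating $F$.** Define
$$\tilde F(z)=\sum_jN_j\log(1-\lambda_j/\omega)-n\big(q+\log(1-q)\big).$$
Differentiating and using $\omega=z/(1-q)$ gives
$$\tilde F'=-\frac{nq}z+n\,(q-M(\omega))\,\frac1\omega\frac{d\omega}{dz}.$$
By the Schwarz–Pick lemma, $|d\omega/dz|\le\operatorname{Im}\omega/\operatorname{Im}z\prec1$. So (14) gives $|F'-\tilde F'|\prec r\Delta/|z|$ on $\mathcal D$. At height $L^{d+1}$ both $F$ and $\tilde F$ are $O(1)$, since $\operatorname{tr}\Sigma\asymp L^d$. Integrating down the vertical line through $x_0$ gives $|F(z)-\tilde F(z)|\prec1+r\varepsilon^{5/4}$, which is $o(r\varepsilon)$.

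As $\omega\to1$ in $\mathbb C_+$, the imaginary part of the sum in $\tilde F$ tends to $\pi r$. The derivative of the sum in $\omega$ is $-nM(\omega)/\omega$. Integrate from $1$ to $1+i\operatorname{Im}\omega$, where the tangent in (15) is purely imaginary, and then horizontally over a length $o(\varepsilon)$. The imaginary part of the sum is
$$\pi r-nM(1)\operatorname{Im}\omega+o(r\varepsilon).$$
By (16) and $z=\omega(1-q)$, the remaining term of $\tilde F$ has imaginary part
$$n\operatorname{Re}q\operatorname{Im}q+O(n|q|^3)=nM(1)(\operatorname{Im}\omega-\eta)+o(r\varepsilon).$$
Hence $\operatorname{Im}F(z)=\pi r-nM(1)\,t\varepsilon+o(r\varepsilon)$. Insert this in (17), and let $L\to\infty$ and then $t\to0$. This proves the first claim.

**Step 3: regime (II).** Fix $x\in\mathbb R$. The bound (17) also holds with $x_0$ and $z$ shifted by $x\varepsilon$. Along the shift, (5) and (14) give $\operatorname{Im}F'=-\pi LN_L/d+o(r)$. Therefore
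$$\mathcal N(x_0+x\varepsilon)=r-x\varepsilon LN_L/d+o_P(r\varepsilon).$$
Since $LN_L\asymp r$, taking small $x$ of both signs proves the second claim. ∎

### C.4 Networks of Finite Width

In this subsection the kernel is not rescaled.

**Lemma C.1.** With probability at least $1-1/n$ over the initialization, the following holds for all $T,Y\ge1$ and all data in $\Omega$ with $\|\mathbf y\|_n\le Y$. Put $\vartheta=(TY/\kappa+\sqrt{d+\log n})/\sqrt m$. If $CT\vartheta\le1$, then
$$\|f(\mathcal W(T),\cdot)-\hat f_L\|_\infty\le CT^2Y\vartheta+(1-\alpha\mu_L/2)^T\,Y\sqrt{2/\mu_L}.$$

**Proof.** Intersections of two half-spaces have VC dimension $O(d)$. So with the stated probability, their frequencies among the $w_a(0)$ are all within $C\sqrt{(d+\log n)/m}$ of their probabilities (Boucheron et al., 2013, Chapter 13, and the bounded differences inequality). If every neuron moves by at most $2TY/\sqrt m$, then at any input only a fraction $O(\vartheta)$ of the neurons changes activation. For any two such weight configurations,
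$$\nabla f(\mathcal W,x)^\top\nabla f(\mathcal W',x')=K(x,x')+O(\vartheta)$$
uniformly in $x$ and $x'$.

Let $\mathbf u(t)=f(\mathcal W(t),\mathbf S)-\mathbf y$, and suppose $\|\mathbf u(t')\|_n\le2Y$ for $t'\le t<T$. Each step moves each neuron by at most $2Y/\sqrt m$. Integrating along the next step gives
$$f(\mathcal W(t+1),\cdot)=f(\mathcal W(t),\cdot)-\frac\alpha n\sum_i[\mathbf P^{(r)}\mathbf u(t)]_iK(x_i,\cdot)+O(Y\vartheta)$$
in the sup norm. Let $h_t$ follow this recursion without the error term, from $h_0=0$. The matrix $I-\alpha\mathbf K_n\mathbf P^{(r)}$ is a contraction. So $\mathbf u(t+1)$ is within $O(TY\vartheta)\le Y$ of the residual of $h_{t+1}$, whose norm is at most $Y$. This closes the induction.

Summing over the steps gives $\|f(\mathcal W(T),\cdot)-h_T\|_\infty\lesssim T^2Y\vartheta$. Finally, the sup norm of $h_T-\hat f_L$ is at most its RKHS norm, which is at most $(1-\alpha\hat\lambda_r)^TY/\sqrt{\hat\lambda_r}$. ∎

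Since $2/\mu_L\le r^{11}$, polynomial $T$ and $m$ suffice for fixed $\alpha$, $\kappa$ and $\sigma$, as claimed in Section 2.3.

## References

- R. Allez and J.-P. Bouchaud. Eigenvector dynamics under free addition. *Random Matrices Theory Appl.*, 2014.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 1997.
- A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. *NeurIPS*, 2019.
- G. Blanchard and N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 2018.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.
- J. Dauxois, A. Pousse and Y. Romain. Asymptotic theory for the principal component analysis of a vector random function. *J. Multivariate Anal.*, 1982.
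- L. H. Dicker, D. P. Foster and D. Hsu. Kernel ridge vs. principal component regression: minimax bounds and the qualification of regularization operators. *Electron. J. Stat.*, 2017.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- A. Green and E. Romanov. The high-dimensional asymptotics of principal component regression. *Ann. Statist.*, 2025.
- L. Hucker and M. Wahl. A note on the prediction error of principal component regression in high dimensions. *Theory Probab. Math. Statist.*, 2023.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- M. Jirak and M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.*, 2023.
- O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 2011.
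- W. Lu, Q. Lin, Y. Xia and D. Huang. Learning curves and prediction persistence to under-regularization of spectral algorithms in large dimensions. arXiv:2604.23212, 2026.
- V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.*, 1967.
- S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
- J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
- C. D. Sogge. Oscillatory integrals and spherical harmonics. *Duke Math. J.*, 1986.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- E. P. Wigner. Characteristic vectors of bordered matrices with infinite dimensions. *Ann. of Math.*, 1955.
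- Y. Yang. Shallow neural networks learn low-degree spherical polynomials with feature learning by learnable channel attention. arXiv:2512.20562, 2025.
- Y. Yang and P. Li. Gradient descent with projection finds over-parameterized neural networks for learning low-degree polynomials with nearly minimax optimal rate. arXiv:2603.21062, 2026.
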